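\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{samplingscheme}{Sampling Scheme}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\RSW}{\text{RS-}W_1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Global convergence of penalised non-adversarial training\\ for wide randomised signature generators}
\author{Claude}
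\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biagini, Gonon and Walter generate time series by affine readouts of a frozen reservoir driven by Brownian noise, and train the readouts by matching expected randomised signatures. We show that this loss can have spurious local minima. We then run the reservoir on a fine time grid, add a fixed noise term to its output and add a quadratic penalty to the squared loss. In the limit of an infinite reservoir in continuous time, the resulting objective satisfies a global Polyak--\L{}ojasiewicz inequality and has exactly one critical point, for every smooth feature map and every target law on a cube. For a large finite reservoir reading rounded noise and a wide block-structured discriminator, every critical point reproduces the target within a prescribed Wasserstein distance, for all such targets at once. Gradient descent reaches this accuracy from any initial readouts. The constants are exponential in a power of the inverse penalty, and some exponential dependence is unavoidable. For targets with a density, zero initialisation and a slowly decreasing penalty give a squared loss of order $1/k$ after $k$ steps in the infinite reservoir.
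\end{abstract}

\section{Introduction}

In this work, we ask whether gradient descent can solve the training problem of a non-adversarial time series generator. We give a positive answer for a wide reservoir generator with a fine internal time grid, an additive noise term and a quadratic penalty. The target may be any law of a bounded time series of fixed length.

Non-adversarial generators avoid the min-max problem of generative adversarial networks by freezing the discriminator. Real and synthetic data are compared through the expectation of a fixed feature map. Truncated signatures are used for this purpose in \cite{Ni,Liao}, signature kernels in \cite{Issa} and random convolutional features in \cite{Mueller}. Biagini, Gonon and Walter \cite{BGW} use the randomised signature of \cite{Cuchiero} twice. It defines their loss, the $\RSW$ distance. It also defines their generator, which applies trainable affine readouts to a frozen reservoir driven by Brownian noise.

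The theory of such models mainly concerns what they can represent and distinguish. Universality results are proved in \cite{BGW,Berndt}, and identification by random features in \cite{WS}. In \cite{LM}, approximate solutions of an adversarial training problem are shown to be consistent, while convergence of the algorithm is left open. In \cite{BGW}, the convexity of the objective is given as an advantage of the method. The loss is indeed convex in the generated law. Training, however, takes place in the readouts, where convexity fails (Proposition \ref{prop:spurious}).

Outside the time series setting, convergence of gradient flows of kernel discrepancies is known under conditions on the trajectory of the flow \cite{Arbel,Mroueh} or for the singular Coulomb kernel \cite{BV}. For adversarial training it is known for special targets such as one-layer networks \cite{Lei}. Mean-field Langevin dynamics minimise entropy-regularised convex functionals globally \cite{Chizat,Nitanda}, but they move a cloud of particles by a diffusion and do not train a generator. We know of no earlier result showing that gradient descent on the parameters of a generator, against a fixed smooth discriminator, learns an arbitrary law.

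We prove such a result. Let $\lambda$ be the weight of the penalty. In the limit of an infinite reservoir in continuous time, Theorem \ref{thm:PL} bounds the excess loss by a multiple of the squared gradient, at every point of the parameter space. This holds for any smooth feature map, including randomised signatures with dense weights and truncated signatures. The only critical point generates a maximum entropy law, and gradient descent converges to it linearly. The constant is of order $\exp(C\lambda^{-4})$, and Proposition \ref{prop:lower} shows that it can be as large as $\exp(c/\lambda)$. Theorem \ref{thm:anneal} avoids this cost for targets with a density. Starting from zero and decreasing $\lambda$ slowly, it gives a squared $\RSW$ distance of order $1/k$ after $k$ steps in the infinite reservoir, with a constant and a schedule depending on the target.

Our main result, Theorem \ref{thm:main}, concerns finite models. Fix the dimension, the horizon and $\varepsilon>0$. Take a wide discriminator from the block sampling scheme of \cite{BGW} and a sufficiently large reservoir that reads rounded noise. Then, for a suitable penalty and grid and for every target law on the cube, \emph{every} critical point of the training loss is within Wasserstein distance $\varepsilon$ of the target. Plain gradient descent attains this accuracy from any initial readouts. This reservoir is exponentially large. Theorem \ref{thm:poly} shows that, for fixed $\lambda$, fixed excess loss and normalised features, a reservoir of size polynomial in the dimension and the horizon suffices if it reads downscaled noise and training starts from zero in whitened coordinates. The constants in both theorems are far too large to guide the choice of hyperparameters, and we make no convergence claim for the unmodified model of \cite{BGW}.

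The proof uses that the reservoir is driven by the noise and not by the generated path. Its readout is therefore an open-loop control, and the gradient is the residual in the stochastic maximum principle. We combine the control representation of relative entropy \cite{Follmer,BD,Lehec}, used for generative models in \cite{TR}, with the linearisation of a convex loss as in \cite{Chizat,Nitanda}. The key estimate is a quantitative form of the uniqueness argument for non-degenerate forward-backward equations \cite{MPY}. For a fixed terminal cost, uniqueness of critical points also underlies adjoint matching \cite{DE}. Earlier rates for gradient methods in stochastic control require conditions such as strong regularisation or a short horizon \cite{SS,RSZ}, or regularity along the flow \cite{ZL}. We need none of these, which matters because $\lambda$ must be small.

Section \ref{sec:RS} collects properties of the randomised signature. Section \ref{sec:gen} introduces the generator and the loss. Section \ref{sec:PL} proves the gradient inequality and derives convergence rates, and Section \ref{sec:finite} treats finite reservoirs. The lower bound is proved in the Appendix.

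\section{Randomised signature features of a datastream}\label{sec:RS}

Fix $d,T\in\N$ and let $K=[-1,1]^d$. We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix, and $\KL$ for relative entropy. The function $\tanh$ acts componentwise. The randomised signature of a stream $x_1,x_2,\dots$ in $\R^d$ is given by $\RS_0=0\in\R^N$ and
\begin{equation}\label{eq:RS}
\Delta\RS_t:=\RS_t-\RS_{t-1}=\tanh(A_1\RS_{t-1}+\xi_1)+\sum_{i=1}^d\tanh(A_2^i\RS_{t-1}+\xi_2^i)\,x_t^i .
\end{equation}
The weights are drawn once and then frozen.

\begin{definition}
For $x\in K^T$ let $\varphi(x):=\Delta\RS_{T+1}(x_1,\dots,x_T,0)$. For laws $\mu,\nu$ on $K^T$ let
\[
\RSW(\mu,\nu):=\Big|\int\varphi\,d\mu-\int\varphi\,d\nu\Big| .
\]
\end{definition}

We append a zero because the increment \eqref{eq:RS} is only affine in the latest input. This matters only for the comparison with the Wasserstein distance $W_1$. Our results on the optimisation of the loss hold equally for $\varphi=\Delta\RS_T$, the choice made in \cite{BGW}.

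For approximation we use the first sampling scheme of \cite{BGW} with Gaussian entries.

\begin{samplingscheme}\label{scheme}
Given $S,M\in\N$, the state has two blocks, in $\R^M$ and $\R^{Sd}$, and \eqref{eq:RS} reads
\begin{align*}
\Delta\RS^{(1)}_t&=\big(\tanh(a_j\cdot\RS^{(2)}_{t-1}+b_j)\big)_{j\le M},\\
\Delta\RS^{(2)}_t&=\tanh\left(\begin{bmatrix}0&0\\U&0\end{bmatrix}\RS^{(2)}_{t-1}\right)+\begin{bmatrix}\operatorname{diag}(\tanh\alpha)\,x_t\\0\end{bmatrix}.
\end{align*}
Here $U\in\R^{(S-1)d\times(S-1)d}$ is upper triangular and $\alpha\in\R^d$. The free entries of $U$, $\alpha$ and the infinite sequence $(a_j,b_j)_{j\in\N}$ are independent standard normal variables.
\end{samplingscheme}

For $0\le k<S$ write $G_k(x_1,\dots,x_k):=\RS^{(2)}_k$ and $\psi_{k,j}:=\tanh(a_j\cdot G_k+b_j)$. For $j\le M$, the function $\psi_{k,j}$ is the $j$-th coordinate of $\Delta\RS_{k+1}$.

\subsection{Approximation properties}

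The injectivity of $G_k$ in the next lemma is due to \cite{BGW}.

\begin{lemma}\label{lem:G}
Almost surely, $G_k$ is injective, $G_k(0)=0$, its derivative at $0$ is injective, and all its derivatives of positive order are bounded.
\end{lemma}

\begin{proof}
Split $G_k$ into blocks of length $d$. The matrix $\operatorname{diag}(\tanh\alpha)$ and the diagonal blocks $U_1,U_2,\dots$ of $U$ are almost surely invertible. The first block of $G_k$ is $\operatorname{diag}(\tanh\alpha)(x_1+\dots+x_k)$. For $l\ge2$, the increment of block $l$ is the $\tanh$ of $U_{l-1}$ times the previous value of block $l-1$, plus a linear function of the later blocks. By induction, block $l$ vanishes for $l>k$, and for $l\le k$ it depends only on $x_1,\dots,x_{k+1-l}$. It is injective in the last of these variables, with derivative $U_{l-1}\cdots U_1\operatorname{diag}(\tanh\alpha)$ at the origin. This triangular structure gives both injectivity claims. The other claims follow directly by induction.
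\end{proof}

The following lemma adapts standard arguments for shallow networks \cite{Pinkus,Huang}. Part (i) is a form of the universality result of \cite{BGW}.

\begin{lemma}\label{lem:approx}
Under Sampling Scheme \ref{scheme}, each of the following holds almost surely.
\begin{enumerate}
\item[(i)] The functions $\psi_{k,j}$, $j\in\N$, span a dense subspace of $\mathcal C(K^k)$.
\item[(ii)] For a given set $E\subset\R^{kd}$ with at most $M$ points, the functions $\psi_{k,j}$, $j\le M$, span all functions on $E$.
\item[(iii)] If $M\ge(kd+1)^q$, then the distance in Gaussian $L^2$ from any polynomial of degree at most $q$ on $\R^{kd}$ to the span of $\psi_{k,j}(\rho\,\cdot)$, $j\le M$, tends to zero as $\rho\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We condition on $G_k$. Suppose that a compactly supported distribution $\ell$ on $\R^{Sd}$ annihilates $y\mapsto\tanh(a\cdot y+b)$ for all $(a,b)$. Differentiating in $a$ at $0$ gives $\tanh^{(|\beta|)}(b)\,\ell(y^\beta)=0$ for all multi-indices $\beta$ and all $b$. So $\ell$ annihilates all polynomials, and hence $\ell=0$.

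For (i), take a signed measure on $K^k$ annihilating all $\psi_{k,j}$. The points $(a_j,b_j)$ are almost surely dense, so its image under $G_k$ vanishes. By injectivity the measure vanishes, and the Hahn--Banach theorem applies.

Next let $\ell_1,\dots,\ell_P$ be linearly independent compactly supported distributions. By the first paragraph, the vectors $(\ell_i(\tanh(a\cdot y+b)))_{i\le P}$ span $\R^P$ as $(a,b)$ varies. The determinant of $(\ell_i(\tanh(a_j\cdot y+b_j)))_{i,j\le P}$ is thus a non-zero analytic function of the weights, so it is almost surely non-zero. Taking the point masses on $G_k(E)$ proves (ii).

For (iii), take the functionals $g\mapsto\partial^\beta(g\circ G_k)(0)$ with $|\beta|\le q$. There are at most $(kd+1)^q$ of them. They are independent because $G_k$ has a smooth left inverse near $0$. So for each such $\beta$ the span of the $\psi_{k,j}$ contains a function $\psi$ whose Taylor polynomial of order $q$ is $x^\beta$. By Lemma \ref{lem:G}, $|\psi(x)-x^\beta|\le C|x|^{q+1}$ on $\R^{kd}$. Hence $\rho^{-|\beta|}\psi(\rho x)\to x^\beta$ in Gaussian $L^2$.
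\end{proof}

\begin{corollary}\label{cor:W1}
Let $\varepsilon>0$ and use Sampling Scheme \ref{scheme} with $S=T+1$. Almost surely there is $C<\infty$ such that, for all large $M$ and all laws $\mu,\nu$ on $K^T$,
\[
W_1(\mu,\nu)\le\varepsilon+C\,\RSW(\mu,\nu).
\]
\end{corollary}

\begin{proof}
The $1$-Lipschitz functions on $K^T$ vanishing at $0$ form a compact subset of $\mathcal C(K^T)$. By Lemma \ref{lem:approx}(i), there are finitely many linear combinations of the $\psi_{T,j}$ such that each of these functions is within $\varepsilon/2$ of one of them. Let $C$ be the largest norm of their coefficient vectors and apply Kantorovich--Rubinstein duality.
\end{proof}

\section{Time series generation with a penalised reservoir}\label{sec:gen}

The generator of \cite{BGW} has the form $X_t=\pi(A_tR_t+\beta_t)$. Here $R$ is a reservoir driven by noise, $\pi$ is the projection onto a ball, and $(A_t,\beta_t)$ are the readouts. We first show that no size of reservoir rules out spurious minima.

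\begin{proposition}\label{prop:spurious}
Let $d=1$, $T=2$ and let $\pi$ be the projection onto $[-1,1]$. There are weights of the form in Sampling Scheme \ref{scheme}, a law $\nu$ on $K^2$ and $c_0>0$ with the following property. For all random vectors $R_1,R_2$ with finite third moments, the loss $|\E\,\Delta\RS_2(X)-\int\Delta\RS_2\,d\nu|$ has a local minimiser in the readouts at which its value is $c_0$.
\end{proposition}

\begin{proof}
With $S=2$ and $M=1$, we can choose the weights so that $\Delta\RS_2(x)=(\tanh x_1,\,x_2/2,\,\tanh2x_1)$. Let $\phi(x)=(\tanh x,\tanh2x)$. The curve $\phi(K)$ lies on the graph of $y\mapsto2y/(1+y^2)$, which is strictly concave for $0<y<1$. The curve is symmetric about the origin and is not a segment. So for small $x_0>0$ the point $\phi(x_0)$ is interior to its convex hull.

Let $r\neq0$ be a downward normal at $\phi(x_0)$, so short that $\phi(x_0)-r=\int\phi\,d\nu_1$ for a law $\nu_1$ on $K$. Put $\nu=\nu_1\otimes\delta_0$ and $f=r\cdot\phi$. Then $f'(x_0)=0<f''(x_0)$, and there are $c_1,c_2>0$ with
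\[
f(\pi(x_0+y))-f(x_0)\ge c_1y^2-c_2|y|^3,\qquad y\in\R.
\]
For $Y=A_1R_1+\beta_1-x_0$, the squared loss is therefore at least
\[
|r+\E\phi(X_1)-\phi(x_0)|^2\ge|r|^2+2c_1\E Y^2-2c_2\E|Y|^3 .
\]
The variable $Y$ ranges over a finite-dimensional space, on which the $L^2$ and $L^3$ norms are equivalent. Hence the loss is at least $|r|$ near $A_1=0$, $A_2=0$, $\beta=(x_0,0)$, where it equals $c_0:=|r|$.
\end{proof}

This minimiser is not global once the reservoir can approximate $\nu$ well enough.

\subsection{The generator and the loss}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_s)$. Divide each unit interval into $n$ steps and let $\zeta_k=\sqrt n\,(W_{k/n}-W_{(k-1)/n})$. Independently of $W$ and of the discriminator, draw a randomised signature from Sampling Scheme \ref{scheme} with $S=nT$ and with $D$ in place of $M$. For an input map $\iota:\R^d\to\R^d$, specified in Section \ref{sec:finite}, the reservoir states are
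\[
R_k:=\big(\psi_{k,j}(\iota(\zeta_1),\dots,\iota(\zeta_k))\big)_{j\le D},\qquad 0\le k<nT.
\]
The trainable parameter is $\theta=(A_k,\beta_k)_{k<nT}$, with $A_k\in\R^{d\times D}$ and $\beta_k\in\R^d$. The generator is
\begin{equation}\label{eq:gen}
X_t^\theta:=\tanh\Big(W_t-W_{t-1}+\frac1n\sum_{k=n(t-1)}^{nt-1}(A_kR_k+\beta_k)\Big),\qquad t=1,\dots,T.
\end{equation}
The outer $\tanh$ is a smooth substitute for $\pi$. For a target law $\nu$ on $K^T$, which may be an empirical measure, and $\lambda\in(0,1]$, the loss is
\begin{equation}\label{eq:loss}
\cL(\theta):=\frac{c^2}2\,\RSW(\Law(X^\theta),\nu)^2+\frac{\lambda}{2n}\sum_{k<nT}\E|A_kR_k+\beta_k|^2 .
\end{equation}
Corollary \ref{cor:direct} gives a version with only one readout per observation.

The constant $c>0$ is a normalisation. For $z\in(\R^d)^T$ let $\Phi(z):=c\,\varphi(\tanh z)$, and let $m:=c\int\varphi\,d\nu$. For $w\in\R^N$ put $f_w:=w\cdot\Phi$, and write $\nabla_t$ for the gradient in $z_t$.

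\begin{assumption}\label{ass}
The map $\Phi:\R^{dT}\to\R^N$ is smooth with bounded derivatives of all orders, $|\Phi|\le1$ and $|m|\le1$. For all $w\in\R^N$,
\[
\sum_{t}\sup_z|\nabla_tf_w|^2\le|w|^2,\qquad\sum_{t,t'}\sup_z|\nabla_t\nabla_{t'}f_w|^2\le|w|^2 .
\]
\end{assumption}

This holds for small $c$ whenever $\varphi$ is smooth near $K^T$, and in particular for all weights in \eqref{eq:RS}. The value of $c$ depends on the weights, $d$ and $T$. We impose Assumption \ref{ass} from now on.

\subsection{Readouts as controls}

Let $\cH$ be the Hilbert space of progressively measurable $\R^d$-valued processes with $\|u\|^2:=\E\int_0^T|u_s|^2ds<\infty$. Let $I_t=[t-1,t)$, and let $t(s)$ be the index with $s\in I_{t(s)}$. For $u\in\cH$ define
\[
Z^u_t:=\int_{I_t}(u_s\,ds+dW_s),\qquad r(u):=\E\Phi(Z^u)-m,\qquad F_\lambda(u):=\frac12|r(u)|^2+\frac\lambda2\|u\|^2 ,
\]
and put $F_\lambda^*:=\inf_{\cH}F_\lambda$. Note that $|r(u)|\le2$.

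If $u^\theta$ is the step process equal to $A_kR_k+\beta_k$ on $[k/n,(k+1)/n)$, then $\cL(\theta)=F_\lambda(u^\theta)$. The map $\theta\mapsto u^\theta$ is linear, so a reservoir determines a subspace $\cE$ of $\cH$. We refer to $\cH$ itself as the \emph{infinite reservoir}.

The subspace $\cE$ does not depend on the data, so an orthonormal basis can be fixed before training. We call the resulting coordinates \emph{whitened}. In these coordinates the penalty is ordinary weight decay and the gradient is $\Pi_\cE\nabla F_\lambda$, where $\Pi_\cE$ is the orthogonal projection onto $\cE$.

\begin{lemma}\label{lem:grad}
Let $Y^w(u)_s:=\E[\nabla_{t(s)}f_w(Z^u)\mid\cF_s]$. Then $\|Y^w(u)\|\le|w|$ and
\[
\nabla F_\lambda(u)=\lambda u+Y^{r(u)}(u).
\]
The map $u\mapsto Y^{r(u)}(u)$ is $3$-Lipschitz, so $\nabla F_\lambda$ is $4$-Lipschitz.
\end{lemma}

\begin{proof}
The derivative of $\E f_w(Z^u)$ in a direction $v\in\cH$ is $\sum_t\E[\nabla_tf_w(Z^u)\cdot\int_{I_t}v_s\,ds]$. This equals $\langle Y^w(u),v\rangle$ because $v$ is adapted. The chain rule gives the formula. We have $\E|Z^u-Z^v|^2\le\|u-v\|^2$. So Jensen's inequality and Assumption \ref{ass} yield
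\[
\|Y^w(u)\|\le|w|,\qquad\|Y^w(u)-Y^w(v)\|\le|w|\,\|u-v\|,\qquad|r(u)-r(v)|\le\|u-v\| .
\]
Since $Y^w$ is linear in $w$ and $|r|\le2$, the Lipschitz bounds follow.
\end{proof}

\section{Gradient dominance and convergence of the training}\label{sec:PL}

Let $\gamma$ be the standard Gaussian law on $\R^{dT}$. For a smooth function $f$ that is bounded together with all its derivatives, define
\[
J_f(u):=\E f(Z^u)+\frac12\|u\|^2,\qquad J_f^*:=-\log\int e^{-f}d\gamma,\qquad\pi_f:=e^{J_f^*-f}\gamma .
\]
For $f=f_w$ we write $J_w$, $J_w^*$ and $\pi_w$. Finally, let
\[
\kappa(b):=\exp\big(2(b+b^2)^2\big).
\]
Part (i) of the next proposition is classical \cite{Follmer,BD,Lehec}. Part (ii) is the estimate on which the paper rests. It requires neither convexity of $f_w$ nor a bound on $u$.

\begin{proposition}\label{prop:control}
\begin{enumerate}
\item[(i)] We have $J_f(u)\ge J_f^*$, with equality for exactly one $u\in\cH$. For this control, $Z^u$ has law $\pi_f$ and $\frac12\|u\|^2=\KL(\pi_f\,|\,\gamma)$.
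\item[(ii)] For all $w\in\R^N$ and $u\in\cH$,
\[
J_w(u)-J_w^*\le\kappa(|w|)\,\|u+Y^w(u)\|^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z(s)\in\R^{dT}$ have the blocks $\int_{I_t\cap[0,s]}(u_\tau\,d\tau+dW_\tau)$, so that $Z(0)=0$ and $Z(T)=Z^u$. Let $\Gamma(s)$ have the blocks $\int_{I_t\cap[s,T]}dW_\tau$, and define
\[
V(s,z):=-\log\E\,e^{-f(z+\Gamma(s))}.
\]
Then $V(0,0)=J_f^*$ and $V(T,\cdot)=f$. On each set $[t-1,t]\times\R^{dT}$, the function $e^{-V}$ solves the backward heat equation in $z_t$ and is bounded away from zero. So $V$ is smooth there with bounded derivatives, and
\begin{equation}\label{eq:HJB}
\partial_sV+\tfrac12\Delta_{z_t}V=\tfrac12|\nabla_tV|^2 .
\end{equation}
Put $p_s:=\nabla_{t(s)}V(s,Z(s))$ and $e:=u+p\in\cH$.

\textit{First part:} It\^o's formula and \eqref{eq:HJB} give $dV(s,Z(s))=(\frac12|p_s|^2+p_s\cdot u_s)\,ds+p_s\cdot dW_s$. Taking expectations, we find
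\begin{equation}\label{eq:verif}
J_f(u)-J_f^*=\tfrac12\|e\|^2 .
\end{equation}
The condition $e=0$ is a stochastic differential equation for $Z$ with bounded Lipschitz drift. It has a unique solution, which is adapted to $(\cF_s)$. For the zero control, the same It\^o formula shows that $\exp(V(0,0)-V(s,Z(s)))$ is the stochastic exponential of $-\int p\cdot dW$. By Girsanov's theorem the optimal $Z^u$ has law $\pi_f$. Its energy is $\frac12\|u\|^2=J_f^*-\int f\,d\pi_f=\KL(\pi_f\,|\,\gamma)$.

\textit{Second part:} Let $f=f_w$ and let $u$ be arbitrary. Differentiate \eqref{eq:HJB} in space and apply It\^o's formula again. For each fixed $t$,
\[
d\,\nabla_tV(\tau,Z(\tau))=\nabla_t\nabla_{t(\tau)}V(\tau,Z(\tau))\,(e_\tau\,d\tau+dW_\tau).
\]
Take $t=t(s)$, integrate over $[s,T]$ and condition on $\cF_s$. The left-hand side becomes $Y^w(u)_s-p_s$. Hence $g:=u+Y^w(u)$ satisfies
\begin{equation}\label{eq:volterra}
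g_s=e_s+\E\Big[\int_s^T\nabla_{t(s)}\nabla_{t(\tau)}V(\tau,Z(\tau))\,e_\tau\,d\tau\,\Big|\,\cF_s\Big].
\end{equation}
This is a backward Volterra equation for $e$, and we bound its kernel independently of $u$. From the definition of $V$,
\[
\nabla_t\nabla_{t'}V=\E_Q[\nabla_t\nabla_{t'}f]-\operatorname{Cov}_Q(\nabla_tf,\nabla_{t'}f),
\]
where $Q$ is the law of $z+\Gamma(s)$ tilted by $e^{-f}$. The operator norm of this matrix is at most
\[
h_{tt'}:=\sup|\nabla_t\nabla_{t'}f|+\sup|\nabla_tf|\,\sup|\nabla_{t'}f| .
\]
Assumption \ref{ass} gives $\sum_{t,t'}h_{tt'}^2\le(|w|+|w|^2)^2$.

Let $a(s)=\int_s^T\E|e_\tau|^2d\tau$ and $h(s)=\sum_{t'}h_{t(s)t'}^2$. By \eqref{eq:volterra} and the inequalities of Jensen and Cauchy--Schwarz, for almost every $s$,
\[
-a'(s)=\E|e_s|^2\le2\,\E|g_s|^2+2h(s)a(s).
\]
Since $a(T)=0$, Gronwall's lemma yields $\|e\|^2=a(0)\le2\exp(2\int_0^Th)\,\|g\|^2\le2\kappa(|w|)\|g\|^2$. Now apply \eqref{eq:verif}.
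\end{proof}

As (i) holds for every $f$, the Donsker--Varadhan formula gives
\begin{equation}\label{eq:follmer}
\KL(\Law(Z^u)\,|\,\gamma)\le\tfrac12\|u\|^2,\qquad u\in\cH .
\end{equation}

We now pass to the training loss. Let $w_\lambda$ be the minimiser of the $\lambda$-strongly convex function
\begin{equation}\label{eq:dual}
w\mapsto\log\int e^{-f_w}d\gamma+w\cdot m+\frac\lambda2|w|^2 .
\end{equation}

\begin{theorem}[Global Polyak--\L{}ojasiewicz inequality]\label{thm:PL}
Let Assumption \ref{ass} hold and let $\lambda\in(0,1]$. For every $u\in\cH$,
\begin{equation}\label{eq:PL}
\frac12|r(u)-\lambda w_\lambda|^2\le F_\lambda(u)-F_\lambda^*\le\frac1\lambda\,\kappa\Big(\frac{|r(u)|}\lambda\Big)\,\|\nabla F_\lambda(u)\|^2 .
\end{equation}
The function $F_\lambda$ has exactly one critical point $u_\lambda$ in $\cH$, which is its global minimiser. The law of $Z^{u_\lambda}$ is $\pi_{w_\lambda}$, we have $\frac12\|u_\lambda\|^2=\KL(\pi_{w_\lambda}\,|\,\gamma)$, and
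\begin{equation}\label{eq:value}
F_\lambda^*=\min_\mu\Big\{\frac12\Big|\int\Phi\,d\mu-m\Big|^2+\lambda\,\KL(\mu\,|\,\gamma)\Big\},
\end{equation}
where $\mu$ ranges over all laws on $\R^{dT}$.
\end{theorem}

\begin{proof}
Fix $u$ and let $w=r(u)/\lambda$. Expanding the square gives, for every $v\in\cH$,
\begin{equation}\label{eq:expand}
F_\lambda(v)-F_\lambda(u)=\lambda\big(J_w(v)-J_w(u)\big)+\tfrac12|r(v)-r(u)|^2 .
\end{equation}
Hence $F_\lambda(u)-F_\lambda^*\le\lambda(J_w(u)-J_w^*)$. By Lemma \ref{lem:grad}, $\nabla F_\lambda(u)=\lambda(u+Y^w(u))$. So Proposition \ref{prop:control}(ii) gives the upper bound in \eqref{eq:PL}. In particular, every critical point is a global minimiser.

Let $u_\lambda$ be the minimiser of $J_{w_\lambda}$. Its law and energy are as claimed by Proposition \ref{prop:control}(i). The first-order condition for \eqref{eq:dual} is $\int\Phi\,d\pi_{w_\lambda}-m=\lambda w_\lambda$, that is, $r(u_\lambda)=\lambda w_\lambda$. Now \eqref{eq:expand} with $u=u_\lambda$ shows that $u_\lambda$ is the unique minimiser of $F_\lambda$. It also gives the lower bound in \eqref{eq:PL}.

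Finally, the expression in braces in \eqref{eq:value} equals
\[
F_\lambda(u_\lambda)+\lambda\,\KL(\mu\,|\,\pi_{w_\lambda})+\frac12\Big|\int\Phi\,d(\mu-\pi_{w_\lambda})\Big|^2 ,
\]
by the same expansion. This proves \eqref{eq:value}.
\end{proof}

\subsection{Training with a fixed penalty}

A gradient inequality need not survive restriction to a subspace. It does so approximately under the following condition, which we verify for finite reservoirs in Section \ref{sec:finite}.

\begin{definition}
A closed subspace $\cE\subseteq\cH$ is \emph{$\delta$-invariant} if $\operatorname{dist}(Y^w(u),\cE)\le\delta|w|$ for all $u\in\cE$ and $w\in\R^N$.
\end{definition}

The space $\cH$ is $0$-invariant. If $\cE$ is $\delta$-invariant, then \eqref{eq:PL} and Lemma \ref{lem:grad} give
\begin{equation}\label{eq:PLE}
F_\lambda(u)-F_\lambda^*\le\frac1\lambda\,\kappa\Big(\frac{|r(u)|}\lambda\Big)\Big(\|\Pi_\cE\nabla F_\lambda(u)\|^2+\delta^2|r(u)|^2\Big),\qquad u\in\cE.
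\end{equation}
Polyak's argument \cite{Polyak} turns this into a rate.

\begin{proposition}\label{prop:GD}
Let $\cE$ be $\delta$-invariant, let $u^0\in\cE$ be arbitrary and let $u^{k+1}=u^k-\frac14g^k$. Suppose that, given the previous steps, $g^k\in\cE$ has mean $\Pi_\cE\nabla F_\lambda(u^k)$ and variance at most $\sigma^2$. With $\kappa=\kappa(2/\lambda)$,
\[
\E F_\lambda(u^k)-F_\lambda^*\le\Big(1-\frac\lambda{8\kappa}\Big)^k\big(F_\lambda(u^0)-F_\lambda^*\big)+\frac\kappa\lambda\,(4\delta^2+\sigma^2).
\]
If $\delta=\sigma=0$, then $u^k\to u_\lambda$ in $\cH$ at a linear rate.
\end{proposition}

\begin{proof}
Since $\nabla F_\lambda$ is $4$-Lipschitz, conditionally on the previous steps we have
\begin{equation}\label{eq:descent}
\E F_\lambda(u^{k+1})\le F_\lambda(u^k)-\tfrac18\|\Pi_\cE\nabla F_\lambda(u^k)\|^2+\tfrac18\sigma^2 .
\end{equation}
Insert \eqref{eq:PLE}, use $|r|\le2$ and iterate. If $\delta=\sigma=0$, then \eqref{eq:descent} shows that the steps decrease geometrically. The iterates therefore converge, and their limit minimises $F_\lambda$.
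\end{proof}

\begin{remark}
For a finite reservoir in whitened coordinates, two independent batches of noise give an unbiased gradient: one estimates $r(u)$ and the other its derivative. The variance is inversely proportional to the batch size, uniformly in $u$, because $\Phi$, $\nabla\Phi$ and the reservoir states are bounded.
\end{remark}

\subsection{Training with a decreasing penalty}

The constant in \eqref{eq:PL} is large only when the residual is large compared with $\lambda$. Decreasing $\lambda$ slowly keeps their ratio bounded.

\begin{theorem}\label{thm:anneal}
Let Assumption \ref{ass} hold. Let $m^*=\int\Phi\,d\pi_{w^*}$ for some $w^*$ with $|w^*|\le B$, and put
\[
\kappa=\kappa(B+3),\qquad0<a\le\frac1{8\kappa(B+3)},\qquad\lambda_k=(1+ak)^{-1/2}.
\]
Let $\cE$ be $\delta$-invariant, $u^0=0$ and $u^{k+1}=u^k-\frac14\Pi_\cE\nabla F_{\lambda_k}(u^k)$. For every $k$ such that $\lambda_k\ge\max\{|m-m^*|,\ \kappa(B+3)^2\delta^2\}$,
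\[
|r(u^k)|\le\frac{B+3}{\sqrt{1+ak}},\qquad\KL(\Law(Z^{u^k})\,|\,\pi_{w^*})\le\frac{(B+2)^2}{\sqrt{1+ak}} .
\]
\end{theorem}

\begin{proof}
For $m=m^*$, the vector $w^*$ minimises \eqref{eq:dual} without its quadratic term, and therefore $|w_\lambda|\le|w^*|$. By strong convexity, $w_\lambda$ is a $1/\lambda$-Lipschitz function of $m$. Hence, whenever $\lambda\ge|m-m^*|$,
\begin{equation}\label{eq:path}
|w_\lambda|\le B+1,\qquad\tfrac12\|u_\lambda\|^2=\KL(\pi_{w_\lambda}\,|\,\gamma)\le2(B+1).
\end{equation}

We show by induction that
\begin{equation}\label{eq:ind}
F_{\lambda_k}(u^k)-F^*_{\lambda_k}\le2\lambda_k^2
\end{equation}
in the stated range of $k$. For $k=0$ this follows from $F_1(0)\le2$. Suppose that it holds for $k$ and that $k+1$ is in the range. Write $\lambda=\lambda_k$ and $\lambda'=\lambda_{k+1}$. The lower bound in \eqref{eq:PL} and \eqref{eq:path} give
\begin{equation}\label{eq:res}
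|r(u^k)|\le(B+3)\lambda .
\end{equation}
By \eqref{eq:descent}, \eqref{eq:PLE} and the condition on $\delta$,
\[
F_\lambda(u^{k+1})-F_\lambda^*\le\Big(1-\frac\lambda{8\kappa}\Big)2\lambda^2+\frac{\delta^2(B+3)^2\lambda^2}8\le2\lambda^2-\frac{\lambda^3}{8\kappa}.
\]
Let $s=\lambda-\lambda'$, so that $s\le a\lambda^3/2$. We have $F_{\lambda'}\le F_\lambda$ and $2\lambda^2\le2\lambda'^2+4s$. By \eqref{eq:path}, also $F_\lambda^*\le F_\lambda(u_{\lambda'})\le F_{\lambda'}^*+2(B+1)s$. Hence
\[
F_{\lambda'}(u^{k+1})-F_{\lambda'}^*\le2\lambda'^2+2(B+3)s-\frac{\lambda^3}{8\kappa}\le2\lambda'^2 .
\]
This proves \eqref{eq:ind}, and with it \eqref{eq:res}, throughout the range.

Let $\mu=\Law(Z^{u^k})$. By \eqref{eq:follmer}, \eqref{eq:ind} and \eqref{eq:value} tested with $\pi_{w^*}$,
\[
\lambda\,\KL(\mu\,|\,\gamma)\le F_\lambda(u^k)\le\tfrac52\lambda^2+\lambda\,\KL(\pi_{w^*}\,|\,\gamma).
\]
It follows that
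\[
\KL(\mu\,|\,\pi_{w^*})=\KL(\mu\,|\,\gamma)-\KL(\pi_{w^*}\,|\,\gamma)+w^*\cdot\big(r(u^k)+m-m^*\big)\le\big(\tfrac52+B(B+4)\big)\lambda .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:density}
Let $\varphi$ be a randomised signature with arbitrary weights and let $\nu$ have a Lebesgue density on $K^T$. For sufficiently small $a$, the iterates of Theorem \ref{thm:anneal} in $\cE=\cH$ satisfy $\RSW(\Law(\tanh Z^{u^k}),\nu)^2=O(1/k)$.
\end{corollary}

\begin{proof}
A non-constant analytic function $w\cdot\varphi$ cannot equal its minimum over $K^T$ on a set of positive measure. So $m$ lies in the relative interior of the convex hull of $\Phi(\R^{dT})$. For a bounded statistic, every point of this relative interior is the mean of a member of the exponential family \cite[Chapter 9]{BN}. Apply Theorem \ref{thm:anneal} with $m^*=m$ and $\delta=0$.
\end{proof}

\begin{remark}
Suppose that the true law is the image of $\pi_{w^*}$ under $\tanh$, and that $m$ is an average over $P$ independent observed paths. Then $\E|m-m^*|^2\le1/P$. At any fixed confidence level, Theorem \ref{thm:anneal} in $\cH$ gives a relative entropy of order $P^{-1/2}$ after a number of steps of order $P$. The constants depend on the model only through $B$.
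\end{remark}

\section{Finite reservoirs}\label{sec:finite}

Let $\cE_n\subset\cH$ consist of the step processes whose value on $[k/n,(k+1)/n)$ is a function of $\zeta_1,\dots,\zeta_k$. A \emph{rounding map} is an odd measurable map $Q:\R^d\to\R^d$ with finite range and $\E|\zeta_1-Q(\zeta_1)|^2\le1/(nT)$. Let $\cE_{n,Q}\subset\cE_n$ be the finite-dimensional subspace in which this value is a function of $Q(\zeta_1),\dots,Q(\zeta_k)$.

\begin{lemma}\label{lem:inv}
The space $\cE_n$ is $n^{-1/2}$-invariant, and $\cE_{n,Q}$ is $2n^{-1/2}$-invariant.
\end{lemma}

\begin{proof}
Let $u\in\cE_n$ and $M^t_s=\E[\nabla_tf_w(Z^u)\mid\cF_s]$. As $Z^u$ is a function of the $\zeta_j$, the variable $M^t_{k/n}$ is a function of $\zeta_1,\dots,\zeta_k$. So freezing $Y^w(u)$ at the grid points gives an element of $\cE_n$. By orthogonality of martingale increments, its squared distance from $Y^w(u)$ is at most
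\[
\frac1n\sum_t\sum_{k=n(t-1)}^{nt-1}\E|M^t_{(k+1)/n}-M^t_{k/n}|^2\le\frac1n\sum_t\E|\nabla_tf_w(Z^u)|^2\le\frac{|w|^2}n .
\]

Now let $u\in\cE_{n,Q}$. Define $\hat Z$ like $Z^u$, but with each $\zeta_k$ in the Brownian term replaced by $Q(\zeta_k)$. The rounding errors are independent and centred, so $\E|Z^u-\hat Z|^2\le1/n$. Replacing $Z^u$ by $\hat Z$ therefore changes $Y^w(u)$ by at most $|w|n^{-1/2}$. Since $\hat Z$ is a function of the rounded noise, freezing the new process at the grid points gives an element of $\cE_{n,Q}$. As above, this costs at most another $|w|n^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:small}
For a fixed discriminator, $F_\lambda^*\to0$ as $\lambda\downarrow0$, uniformly over all target laws $\nu$ on $K^T$.
\end{lemma}

\begin{proof}
Let $X\sim\nu$ and $\Gamma\sim\gamma$ be independent. For $s\in(0,1)$ put $Z=\operatorname{artanh}((1-s)X)+s\Gamma$. Then $\E|\tanh Z-X|\le2s\sqrt{dT}$. The law of $Z$ is a mixture of Gaussians with covariance $s^2\mathrm{Id}$ and bounded means. By convexity, its entropy relative to $\gamma$ is at most a constant $C_s$ independent of $\nu$. As $\varphi$ is Lipschitz on $K^T$, \eqref{eq:value} gives $F_\lambda^*\le Cs^2+\lambda C_s$. Let $\lambda\downarrow0$ and then $s\downarrow0$.
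\end{proof}

\subsection{Accuracy of all critical points}

\begin{theorem}\label{thm:main}
Fix $d$, $T$ and $\varepsilon>0$, and draw the discriminator from Sampling Scheme \ref{scheme} with $S=T+1$. Almost surely, for every sufficiently large $M$, there are $c>0$, $\lambda\in(0,1]$, $n$, a rounding map $Q$ and $D_0$ with the following property. For $D\ge D_0$, almost every reservoir with input map $\iota=Q$, and every law $\nu$ on $K^T$:
\begin{enumerate}
\item[(i)] Every critical point $\theta$ of the loss \eqref{eq:loss} satisfies $W_1(\Law(X^\theta),\nu)\le\varepsilon$.
\item[(ii)] There is $\eta_0>0$, independent of $\nu$, such that for $0<\eta\le\eta_0$ and every $\theta^0$, the iterates $\theta^{k+1}=\theta^k-\eta\nabla\cL(\theta^k)$ satisfy $W_1(\Law(X^{\theta^k}),\nu)\le\varepsilon$ for all large $k$.
\end{enumerate}
The gradient in (ii) is taken in the original coordinates $(A_k,\beta_k)$.
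\end{theorem}

\begin{proof}
Take $M$ as in Corollary \ref{cor:W1} for $\varepsilon/2$, and then $c$ so that Assumption \ref{ass} holds. There is $C>0$ with $W_1(\Law(\tanh Z^u),\nu)\le\varepsilon/2+C|r(u)|$ for all $u$ and $\nu$. With $\tau=\varepsilon^2/(8C^2)$ we obtain
\begin{equation}\label{eq:suff}
F_\lambda(u)\le\tau\quad\Longrightarrow\quad W_1(\Law(\tanh Z^u),\nu)\le\varepsilon .
\end{equation}
By Lemma \ref{lem:small}, choose $\lambda$ so that $F_\lambda^*\le\tau/2$ for all $\nu$. Put $\kappa=\kappa(2/\lambda)$ and choose $n\ge64\kappa/(\lambda\tau)$. Let $Q$ be a rounding map and $D_0=(\#Q(\R^d))^{nT}$.

By Lemma \ref{lem:approx}(ii), the linear map $\Lambda:\theta\mapsto u^\theta$ almost surely has range $\cE:=\cE_{n,Q}$. Lemma \ref{lem:inv} and \eqref{eq:PLE} give
\begin{equation}\label{eq:final}
F_\lambda(u)\le\frac{3\tau}4+\frac\kappa\lambda\,\|\Pi_\cE\nabla F_\lambda(u)\|^2,\qquad u\in\cE .
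\end{equation}
We have $\nabla\cL(\theta)=\Lambda^*\Pi_\cE\nabla F_\lambda(u^\theta)$, and $\Lambda^*$ is injective on the finite-dimensional space $\cE$. So \eqref{eq:final} and \eqref{eq:suff} prove (i).

For (ii), $\nabla\cL$ is $4\|\Lambda\|^2$-Lipschitz. If $\eta\le\eta_0:=1/(4\|\Lambda\|^2)$, each step decreases $\cL$ by at least $\frac\eta2|\nabla\cL(\theta^k)|^2$. Since $\cL\ge0$, the gradients tend to zero. Apply \eqref{eq:final} and \eqref{eq:suff} again.
\end{proof}

The generator \eqref{eq:gen} has $n$ readouts per observation. A single readout, as in \cite{BGW}, is enough if the penalty charges more for dependence on late noise. For a random vector $O$, let $d_{t,0}O=\E[O\mid\cF_{t-1}]$ and
\[
d_{t,j}O=\E[O\mid\cF_{t-1+j/n}]-\E[O\mid\cF_{t-1+(j-1)/n}],\qquad1\le j<n .
\]

\begin{corollary}\label{cor:direct}
Theorem \ref{thm:main} also holds for the generator
\[
X_t=\tanh(W_t-W_{t-1}+O_t),\qquad O_t=A_tR_{nt-1}+\beta_t,
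\]
if the penalty in \eqref{eq:loss} is replaced by the quadratic form
\[
\frac\lambda2\sum_{t=1}^T\sum_{j=0}^{n-1}\frac{\E|d_{t,j}O_t|^2}{1-j/n}.
\]
\end{corollary}

\begin{proof}
Let $u(O)\in\cE=\cE_{n,Q}$ equal $\sum_{j\le k}d_{t,j}O_t/(1-j/n)$ on the $k$-th subinterval of $I_t$, for $0\le k<n$. Its integral over $I_t$ is $O_t$, and $\|u(O)\|^2$ is the double sum above. The new loss is thus $F_\lambda(u(O))$.

Let $\cE_0\subset\cE$ consist of the controls whose integrals over all $I_t$ vanish. A process that is a martingale on each $I_t$ is orthogonal to $\cE_0$, and so is a step process that is a martingale along the grid in each $I_t$. Hence both $u(O)$ and $\nabla F_\lambda(u(O))$ are orthogonal to $\cE_0$. By Lemma \ref{lem:approx}(ii), $O_t$ can be any function of $Q(\zeta_1),\dots,Q(\zeta_{nt-1})$. So the controls $u(O)$ fill the orthogonal complement of $\cE_0$ in $\cE$, and $\Pi_\cE\nabla F_\lambda(u(O))$ belongs to this complement. The proof of Theorem \ref{thm:main} now applies with $\Lambda$ replaced by the map from the readouts to $u(O)$.
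\end{proof}

\subsection{Reservoirs of polynomial size}

The reservoir in Theorem \ref{thm:main} represents every function of the rounded noise. Gradient descent from zero only visits smooth controls, and these can be represented more cheaply.

\begin{theorem}\label{thm:poly}
For $\lambda,\varepsilon\in(0,1]$ there are integers $n$, $q$ and $k_*$, depending only on $\lambda$ and $\varepsilon$, with the following property. Let $d,T\in\N$, $D\ge(nTd+1)^q$ and $\iota(\zeta)=\rho\zeta$. For almost every reservoir, all sufficiently small $\rho>0$ and all $(\Phi,m)$ satisfying Assumption \ref{ass}, exact gradient descent from zero, in whitened coordinates and with step size $1/4$, satisfies
\[
\cL(\theta^k)\le F_\lambda^*+\varepsilon\qquad\text{for all }k\ge k_* .
\]
\end{theorem}

\begin{proof}
Let $\cE\subset\cE_n$ be the subspace of the reservoir and let $v^k=u^{\theta^k}$. We compare these iterates with gradient descent in $\cE_n$, given by
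\[
u^0=0,\qquad u^{k+1}=(1-\lambda/4)u^k-\tfrac14y^k,\qquad y^k=\Pi_{\cE_n}Y^{r(u^k)}(u^k).
\]
By Proposition \ref{prop:GD} and Lemma \ref{lem:inv}, we can choose $n$ and $k_*$, depending only on $\lambda$ and $\varepsilon$, so that $F_\lambda(u^{k_*})\le F_\lambda^*+\varepsilon/2$.

\textit{Smoothness:} For $u\in\cE_n$ let $\Sigma(u)^2=\E\int_0^T|\nabla_\zeta u_s|^2ds$. The Jacobian of $Z^u$ in $\zeta$ is the sum of a constant matrix with orthonormal rows and a matrix whose $L^2$ norm is at most $\Sigma(u)$. By Assumption \ref{ass}, the Jacobian of $\nabla f_w(Z^u)$ in $\zeta$ has $L^2$ norm at most $|w|(1+\Sigma(u))$. The values of $y^k$ are conditional expectations of the blocks of this vector, with $u=u^k$ and $w=r(u^k)$, given initial segments of $\zeta$. Such conditioning does not increase the $L^2$ norm of the Jacobian. Hence $\Sigma(y^k)\le2(1+\Sigma(u^k))$, and by induction
\[
1+\Sigma(u^k)\le(3/2)^k,\qquad\Sigma(y^k)\le2\,(3/2)^k .
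\]

\textit{Approximation:} Truncate the Hermite expansion of each value of $y^k$ at degree $q$. This changes $y^k$ by at most $\Sigma(y^k)/\sqrt q$. The truncation lies in the ball of radius $2$ of a fixed finite-dimensional space of polynomial controls. By Lemma \ref{lem:approx}(iii), the distance from the points of this ball to $\cE$ tends to zero uniformly as $\rho\downarrow0$. So for small $\rho$ and $k<k_*$,
\[
\operatorname{dist}(y^k,\cE)\le\omega:=3\cdot2^{k_*}/\sqrt q .
\]

\textit{Stability:} Since $\Pi_\cE=\Pi_\cE\Pi_{\cE_n}$, Lemma \ref{lem:grad} gives
\[
\|v^{k+1}-u^{k+1}\|\le\|v^k-u^k\|+\tfrac14\big(3\|v^k-u^k\|+\omega\big).
\]
Therefore $\|v^{k_*}-u^{k_*}\|\le4^{k_*}/\sqrt q$. Choose $q$ so that this is at most $\varepsilon/12$. From $F_\lambda(u^{k_*})\le F_\lambda(0)\le2$ we get $\|\nabla F_\lambda(u^{k_*})\|\le\lambda\|u^{k_*}\|+2\le4$. As the gradient is $4$-Lipschitz, $F_\lambda(v^{k_*})\le F_\lambda(u^{k_*})+\varepsilon/2$. By \eqref{eq:descent}, the loss does not increase afterwards.
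\end{proof}

Take $M$, $c$, $\lambda$ and $\tau$ from the proof of Theorem \ref{thm:main}, and apply Theorem \ref{thm:poly} with accuracy $\tau/2$. Then \eqref{eq:suff} gives the same Wasserstein guarantee for these iterates, without rounding the noise. In that application $\lambda$ and $\tau$ depend on $d$ and $T$, so we do not obtain a polynomial size for a fixed Wasserstein error.

\appendix
\section{Dependence on the penalty}

We show that the constant $\kappa(2/\lambda)$ cannot be replaced by a polynomial in $1/\lambda$. We do not know its optimal growth.

\begin{proposition}\label{prop:lower}
For $d=T=1$ there are a randomised signature discriminator, a target law and $c_3>0$ such that, for all small $\lambda$, some $u\in\cH$ satisfies
\[
F_\lambda(u)-F_\lambda^*\ge c_3,\qquad\|\nabla F_\lambda(u)\|\le e^{-c_3/\lambda}.
\]
\end{proposition}

\begin{proof}
Use the weights, the point $x_0$ and the target $\nu_1$ from the proof of Proposition \ref{prop:spurious}. Let $z_0=\operatorname{artanh}x_0$ and $r_0=\Phi(z_0)-m\ne0$. For some $\eta>0$, the point $z_0$ is the only minimiser of $r_0\cdot\Phi$ on $[z_0-2\eta,z_0+2\eta]$. Let $\chi$ be a smooth non-decreasing map from $\R$ into this interval, equal to the identity on $I=[z_0-\eta,z_0+\eta]$, whose derivative has compact support. Take the normalisation $c$ so small that $\tilde\Phi=\Phi\circ\chi$ also satisfies Assumption \ref{ass}. Let $u$ minimise the corresponding loss $\tilde F_\lambda$, and let $\tilde r_\lambda$ be its residual.

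Since $r_0\cdot\tilde\Phi\ge r_0\cdot\Phi(z_0)$, we have $|\tilde r_\lambda|^2\ge|r_0|^2+|\tilde r_\lambda-r_0|^2$. Testing \eqref{eq:value} with narrow Gaussians at $z_0$ gives $\limsup_{\lambda\downarrow0}\tilde F_\lambda^*\le|r_0|^2/2$. Hence $\tilde r_\lambda\to r_0$.

By Theorem \ref{thm:PL}, the law of $Z^u$ is proportional to $\exp(-\tilde r_\lambda\cdot\tilde\Phi/\lambda)\,\gamma$. Outside $I$, the function $r_0\cdot\tilde\Phi$ exceeds its minimum by a fixed positive amount. So the probability $p$ of $Z^u\notin I$ is at most $Ce^{-c'/\lambda}$ for some $c'>0$ and all small $\lambda$.

As $\Phi=\tilde\Phi$ on $I$, we get $|r(u)-\tilde r_\lambda|\le2p$. Lemma \ref{lem:grad} then gives
\[
\|\nabla F_\lambda(u)\|=\|\nabla F_\lambda(u)-\nabla\tilde F_\lambda(u)\|\le C\sqrt p .
\]
Finally, $F_\lambda(u)\ge|r_0|^2/2-o(1)$, while $F_\lambda^*\to0$ by Lemma \ref{lem:small}.
\end{proof}

\begin{thebibliography}{99}
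\small
\bibitem{Arbel} M. Arbel, A. Korba, A. Salim and A. Gretton. Maximum mean discrepancy gradient flow. \emph{NeurIPS}, 2019.
\bibitem{BN} O. Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.
\bibitem{Berndt} T. Berndt, E. Farjallah, L. Seute, R. Saqur, B. Walker and J. St\"uhmer. Universal time series generation with neural controlled differential equations. arXiv:2605.28507, 2026.
\bibitem{BGW} F. Biagini, L. Gonon and N. Walter. Universal randomised signatures for generative time series modelling. arXiv:2406.10214, 2024.
\bibitem{BD} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1998.
\bibitem{BV} S. Boufad\`ene and F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. Preprint, 2023.
\bibitem{Chizat} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{Trans. Mach. Learn. Res.}, 2022.
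\bibitem{Cuchiero} C. Cuchiero, L. Gonon, L. Grigoryeva, J.-P. Ortega and J. Teichmann. Discrete-time signatures and randomness in reservoir computing. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 33, 2022.
\bibitem{DE} C. Domingo-Enrich, M. Drozdzal, B. Karrer and R. T. Q. Chen. Adjoint matching: fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. \emph{ICLR}, 2025.
\bibitem{Follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}. Springer, 1985.
\bibitem{Huang} G.-B. Huang, Q.-Y. Zhu and C.-K. Siew. Extreme learning machine: theory and applications. \emph{Neurocomputing} 70, 2006.
\bibitem{Issa} Z. Issa, B. Horvath, M. Lemercier and C. Salvi. Non-adversarial training of neural SDEs with signature kernel scores. \emph{NeurIPS}, 2023.
\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.
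\bibitem{Lei} Q. Lei, J. D. Lee, A. G. Dimakis and C. Daskalakis. SGD learns one-layer networks in WGANs. \emph{ICML}, 2020.
\bibitem{Liao} S. Liao, H. Ni, M. Sabate-Vidales, L. Szpruch, M. Wiese and B. Xiao. Sig-Wasserstein GANs for conditional time series generation. \emph{Math. Finance} 34, 2024.
\bibitem{LM} J. Llorens-Terrazas and M. Meitz. Generative predictive distributions for time series. arXiv:2606.16773, 2026.
\bibitem{MPY} J. Ma, P. Protter and J. Yong. Solving forward-backward stochastic differential equations explicitly: a four step scheme. \emph{Probab. Theory Related Fields} 98, 1994.
\bibitem{Mroueh} Y. Mroueh and T. Nguyen. On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. \emph{AISTATS}, 2021.
\bibitem{Mueller} K. J. Mueller, N. Zozoulenko, B. Wood, T. Cass and L. Gonon. Generating financial time series by matching random convolutional features. arXiv:2606.05138, 2026.
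\bibitem{Ni} H. Ni, L. Szpruch, M. Sabate-Vidales, B. Xiao, M. Wiese and S. Liao. Sig-Wasserstein GANs for time series generation. \emph{ICAIF}, 2021.
\bibitem{Nitanda} A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem{Pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.
\bibitem{Polyak} B. T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.} 3, 1963.
\bibitem{RSZ} C. Reisinger, W. Stockinger and Y. Zhang. Linear convergence of a policy gradient method for some finite horizon continuous time control problems. \emph{SIAM J. Control Optim.} 61, 2023.
\bibitem{SS} D. \v{S}i\v{s}ka and L. Szpruch. Gradient flows for regularized stochastic control problems. \emph{SIAM J. Control Optim.} 62, 2024.
\bibitem{TR} B. Tzen and M. Raginsky. Theoretical guarantees for sampling and inference in generative models with latent diffusions. \emph{COLT}, 2019.
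\bibitem{WS} M. Wieck-Sosa and C. R. Shalizi. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035, 2026.
\bibitem{ZL} M. Zhou and J. Lu. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. Preprint, 2023.
\end{thebibliography}

\end{document}
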